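# Instance-Optimal Active Algorithms for Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

When similarities are expensive and noisy, the cost of hierarchical clustering is the number of measurements it takes. Existing guarantees bound this cost through the worst split of the hierarchy: its smallest gap, its largest number of parts, or its greatest imbalance. We determine the cost of every individual hierarchy, up to polylogarithmic factors, when mean similarities are constant on blocks and each measurement carries fresh noise. The answer is an explicit quantity $H$ that records how hard it is to tell apart the objects in the least structured subsets of the data. One algorithm, knowing nothing about the shape, branching or gaps of the hierarchy, uses $\tilde O(H)$ measurements and time. Every correct algorithm, even one designed for the given hierarchy, needs $\Omega(H/\log n)$ measurements on some relabeled subset of its $n$ objects. At constant noise the lower bound holds on the full dataset, and $H$ has a simple closed form. At high noise we show that passing to subsets is unavoidable. We obtain a similar characterization of active completion of hierarchical matrices.

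## 1. Introduction

A hierarchy on $n$ objects has far fewer degrees of freedom than its similarity matrix, so an algorithm that chooses its measurements can hope to skip most pairs. This matters in network tomography, where the similarity of two hosts reflects the length of their shared route and every noisy reading costs probe traffic.

Krishnamurthy et al. (2012) gave a general method for this problem: cluster a small random sample, assign the other objects by averaging, and recurse. For balanced hierarchies with a known number $k$ of parts per split and constant signal-to-noise ratio, it recovers the clusters of size $\Omega(\log n)$ from $O(n\log^2 n)$ similarities. They asked how to avoid balance, how to estimate $k$, and what adaptivity offers for completing matrices of high rank.

Behind these questions is a more basic one: *how many measurements does a given hierarchy require?* A hierarchy may have wide splits, long chains, and gaps of many sizes, and the costs of these features do not simply add. A weak split is cheap if tight clusters below it can be found first. Those clusters are in turn cheaper to find once many weak splits have been resolved approximately. Section 4 gives a binary hierarchy for which bounds based on the smallest gap give $n^{7/4}$ measurements, searching directly for the tight clusters takes $n^{3/2}$, and $\tilde O(n^{5/4})$ suffice.

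We answer the question for all hierarchies. We define a complexity $H$, give an algorithm that attains it (Theorem 1), and prove a matching lower bound (Theorem 2). Consequently, if any correct algorithm has a measurement bound that ignores the names of the objects and does not increase when objects are deleted, our algorithm meets that bound up to polylogarithmic factors.

Our model differs from that of Krishnamurthy et al. in two ways. We assume that the mean similarity of two objects depends only on the smallest cluster containing both, and we allow a pair to be measured again with fresh noise. In return we need no assumption on balance, branching or cluster size, and the output contains no false clusters.

## 2. Related Work

Eriksson et al. (2011) recover a binary hierarchy from $O(n\log n)$ noiseless similarities, and the large clusters of a balanced one from $O(n\log^2 n)$ partly corrupted similarities. Balakrishnan et al. (2011) study noise thresholds when the whole matrix is observed. With triplet queries, Brodal et al. (2001) find the noiseless worst-case cost for trees of given degree. Emamjomeh-Zadeh and Kempe (2018) obtain $O(n\log n)$ for binary trees at a constant error rate. Noisy tree reconstruction is also studied by Arunachaleswaran et al. (2022) and Devroye et al. (2024).

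For flat clustering, Mazumdar and Saha (2017) give worst-case bounds under persistent noise, and Teo et al. (2026) study asymptotic optimality with noisy pairwise observations. We know of no earlier characterization of the cost of an individual noisy hierarchy. For binary trees with constant gaps, the earlier bounds have fewer logarithmic factors than ours.

Optimality up to relabeling is the order-oblivious instance optimality of Afshani et al. (2017). Comparison with subsets of the input is used in private estimation (Dick et al., 2023).

Several of our tools are borrowed. The definition of $H$ is in the spirit of the splitting index of Dasgupta (2005). Our random thresholds adapt the geometric radii of Linial and Saks (1993). Lemma 1(a) is the greedy duality of Frank (1975) for subtrees of a tree. The last phase of the algorithm uses the link between single linkage and spanning trees (Gower and Ross, 1969). Swapping two objects in a lower bound follows the treatment of bandit arms by Simchowitz et al. (2017).

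## 3. Main Results

Let $V$ be a set of $n\ge3$ objects.

**Definition 1.** *A symmetric real matrix $A$, with the convention $A_{xx}=+\infty$, is **hierarchical** if $A_{xz}\ge\min(A_{xy},A_{yz})$ for all $x,y,z\in V$. Its **clusters** are the sets $\{y:A_{xy}\ge t\}$ for $x\in V$ and $t\le+\infty$. The **gap** of a nonempty set $C$ is*
$$\operatorname{gap}(C)=\min_{x,y\in C}A_{xy}-\max_{x\in C,\,z\notin C}A_{xz}.$$

We use the following elementary facts.

- The clusters form a tree. Write $\operatorname{top}(U)$ for the smallest cluster containing $U$. The *level* of a cluster is its smallest internal similarity, and $A_{xy}$ is the level of $\operatorname{top}(\{x,y\})$.
- A set is a cluster exactly when its gap is positive. Singletons and $V$ have infinite gap. The gap of any other cluster is its level minus its parent's level.
- Changing each entry by at most $\Delta$ changes each gap by at most $2\Delta$.
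- The two smallest similarities in a triple are equal. We call the largest minus the smallest the *margin* of the triple.

A measurement of $\{x,y\}$ returns $A_{xy}$ plus independent, centered, $\sigma$-subgaussian noise, with $\sigma>0$ known. Fix a resolution $\varepsilon>0$. An algorithm is **$(\varepsilon,\delta)$-correct** if, on every hierarchical matrix, with probability at least $1-\delta$ it outputs only true clusters and includes every cluster of gap at least $\varepsilon$. If all gaps are at least $\varepsilon$, this is exact recovery, including the number of parts at every split.

Let $\psi(t)=\min(1,t^2/\sigma^2)$. Note that $\sqrt\psi$ is subadditive.

**Definition 2.** *For $|U|\ge3$, the **contrast** $\kappa(U)$ is the average of $\psi(\text{margin})$ over the triples in $U$, and*
$$\operatorname{cost}(U)=\frac{|U|}{\kappa(U)+\psi(\varepsilon)/|U|}.$$
*The **span** of a set $U$ consists of the clusters $C\subseteq\operatorname{top}(U)$ with $|C\cap U|\ge2$. The **complexity** of $A$ is*
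$$H=H_\varepsilon(A)=\max_{\mathcal U}\sum_{U\in\mathcal U}\operatorname{cost}(U),$$
*where $\mathcal U$ ranges over families of sets of size at least three with pairwise disjoint spans.*

Informally, an object of $U$ must be compared with about $1/\kappa(U)$ others before anything is learned about its position. The alternative is to measure all pairs in $U$ to precision $\varepsilon$, which takes about $|U|^2/\psi(\varepsilon)$ measurements. The cost is roughly the cheaper of these two options. Sets with disjoint spans concern different parts of the tree. Note that $U'\subseteq U$ implies $\operatorname{span}(U')\subseteq\operatorname{span}(U)$.

### 3.1. An Active Clustering Algorithm

The algorithm looks for the cheapest available way to divide a set, which need not be the top split of its hierarchy. It compares the objects with a pivot and cuts at a random threshold. The pivot and all objects near the threshold go to both sides. The recursion produces a graph $G$ whose edges determine $A$, and a last phase measures those edges.

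For a sufficiently large integer constant $c_0$, set
$$L=\Big\lceil\log_2\frac{n}{\delta\psi(\varepsilon)}\Big\rceil,\quad \ell=c_0L,\quad \alpha=\frac1{\ln n},\quad q=2^{-\alpha},\quad M=\Big\lceil\frac{\log_2(n/\alpha)}{\alpha}\Big\rceil .$$
Thus $M=O(L^2)$ and $q^M\le\alpha/n$. To *estimate an entry to within $r$* means to average $\lceil2\ell\sigma^2/r^2\rceil$ fresh measurements of it. We always write $u=|U|-1$.

**Algorithm 1** DIVIDE$(U)$

1. If $|U|\le2$ or PROBE$(U)$ returns *flat*, add all pairs in $U$ to $G$ and return.
2. Let $(z,\mu,\Delta)$ be the output of PROBE, and put $r=\Delta/(30M)$.
3. For each $x\in U\setminus\{z\}$, let $\hat h_x$ estimate $A_{xz}$ to within $r$.
4. Put $s=1$ if at most half of the $\hat h_x$ exceed $\mu$, and $s=-1$ otherwise.
5. Draw $J\in\{1,\dots,M\}$ with $\mathbb P(J\le i)=q^{M-i}$, and put $\theta=\mu+5sJr$.
6. Recurse on $U^+=\{z\}\cup\{x:\hat h_x\ge\theta-r\}$ and $U^-=\{z\}\cup\{x:\hat h_x\le\theta+r\}$.

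**Algorithm 2** PROBE$(U)$

For *prices* $c=4,8,16,\dots$:

1. Draw $\ell$ independent uniform pivots from $U$.
2. For each pivot $z$ and each $j\in\{1,2,4,\dots\}$ with $u/c\le j\le u/2$:
   - Put $\Delta=\sigma\sqrt{u/(cj)}$.
   - Draw $\lceil2\ell u/j\rceil$ independent uniform objects from $U\setminus\{z\}$, and estimate their similarities to $z$ to within $\Delta/8$.
   - Let $a$ and $b$ be the $\ell$-th smallest and $\ell$-th largest estimates. If $b-a\ge3\Delta/4$, return $(z,(a+b)/2,\Delta)$.
3. If $c\ge|U|/\psi(\varepsilon)$, return *flat*.

**Algorithm 3** LINK$(G)$

For $\Delta=\sigma,\sigma/2,\sigma/4,\dots$:

1. Estimate every edge that is not frozen to within $\Delta$.
2. Compute, as a tree, the single-linkage matrix $\hat A$. Here $\hat A_{xy}$ is the maximum, over paths from $x$ to $y$ in $G$, of the smallest edge value on the path.
3. If $\Delta\le\varepsilon/8$, output the clusters of $\hat A$ with gap above $2\Delta$ and stop.
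4. Consider each cluster $C$ of $\hat A$ with exactly two children. If $C$ and both children have gap above $10\Delta$, freeze the edges between the children at the level of $C$ in $\hat A$.

ACTIVEPIVOT runs DIVIDE$(V)$ and then LINK$(G)$. As a safeguard, if a call to DIVIDE begins after more than $Ln^2/\psi(\varepsilon)$ measurements, it abandons the recursion and takes $G$ to be complete.

**Theorem 1.** ACTIVEPIVOT *has the following properties.*

**R1** *It is $(\varepsilon,\delta)$-correct.*

**R2** *On every hierarchical $A$ it makes $O(H_\varepsilon(A)L^7)$ measurements in expectation.*

**R3** *Its expected running time is $O(H_\varepsilon(A)L^8)$.*

Two points deserve comment. First, the algorithm may work at precisions much finer than $\varepsilon$, because clusters too weak to be reported can still guide the search. Second, the recursion may have depth close to $n$, and every call may duplicate part of the tree. The distribution of $J$ keeps this duplication from compounding.

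We call each of the following events a *mishap*.

- An estimate misses its tolerance.
- In a sample drawn by PROBE, fewer than $\ell$ draws fall among the $j$ objects most similar to $z$, or at least $\ell$ fall among the $\lceil j/8\rceil-1$ most similar. The same applies to the least similar objects. Ties are broken in a fixed order.
- At some price $c$, more than a tenth of $U$ is good, but no drawn pivot is good. Here $z$ is *good* if $\kappa_z(U)\ge4L/c$, where $\kappa_z(U)$ is the average of $\psi(A_{xz}-A_{yz})$ over the pairs $\{x,y\}\subseteq U\setminus\{z\}$.

The proof uses three lemmas, proved in the appendix. For a non-singleton cluster $C$ with two children, let $\gamma(C)$ be the smallest gap among $C$ and its children. If $C$ has more children, let $\gamma(C)=0$. Put $p(C)=1/\psi(\max(\varepsilon,\gamma(C)))$.

**Lemma 1.** *(a) There are weights $w(C)\ge0$ on the clusters, of total at most $H$, such that $w(\operatorname{span}U)\ge\operatorname{cost}(U)$ whenever $|U|\ge3$.*

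*(b) We have $\sum_Cp(C)=O(H)$ and $n=O(H)$.*

**Lemma 2.** *Let $c$ be the last price tried by* PROBE$(U)$*. It makes $O(cL^4)$ measurements. If no mishap occurs, then:*

*(a) $c|U|=O(L)\,w(\operatorname{span}U)$;*

*(b) if it returns $(z,\mu,\Delta)$ at index $j$, then at least $j/8$ objects $x\in U\setminus\{z\}$ have $A_{xz}\ge\mu+\Delta/4$, and at least $j/8$ have $A_{xz}\le\mu-\Delta/4$.*

**Lemma 3.** *Suppose that every pair $x,y$ is joined by a path in $G$ whose edges have similarity at least $A_{xy}$, and that no mishap occurs. Then* LINK *gives a correct output, and it measures an edge with top $C$ at most $O(Lp(C))$ times.*

**Proof of Theorem 1.** *Mishaps are rare.* Step 3 of DIVIDE makes $O(uLM^2\sigma^2/\Delta^2)=O(cjL^5)$ measurements, and $c\le2n/\psi(\varepsilon)$. With the safeguard, every run therefore makes $O(n^2L^5/\psi(\varepsilon))$ measurements and has $2^{O(L)}$ opportunities for a mishap.

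Each opportunity has conditional probability $O(0.91^\ell)$. For the second kind this follows from Chernoff bounds, since the two counts have means at least $2\ell$ and at most $\ell/3$. For large $c_0$, a mishap occurs with probability at most $2^{-4L}\le\delta\psi(\varepsilon)/n^4$. Runs with a mishap thus contribute only $O(L^5)$ to the expected number of measurements. From now on we count only calls whose steps 1–5 are completed before any mishap.

*Correctness.* In a call that divides $U$, write $h_x=A_{xz}$. For $x\in U\setminus\{z\}$,
$$h_x\ge\theta\ \Rightarrow\ x\in U^+\ \Rightarrow\ h_x\ge\theta-2r,\qquad h_x\le\theta\ \Rightarrow\ x\in U^-\ \Rightarrow\ h_x\le\theta+2r. \tag{1}$$
Since $|\theta-\mu|+2r\le7Mr<\Delta/4$, Lemma 2(b) shows that $u^\pm=|U^\pm|-1$ satisfy
$$1\le u^\pm\le u-j/8. \tag{2}$$

We verify the path condition of Lemma 3 for $x,y\in U$ by induction on $|U|$. It is immediate if the call is terminal or if $x$ and $y$ lie in a common part. Otherwise (1) gives, say, $h_x<\theta<h_y$, so $A_{xy}=h_x$. Join the path from $x$ to $z$ supplied by $U^-$ to the path from $z$ to $y$ supplied by $U^+$. This proves R1.

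*Duplication.* Fix a non-singleton cluster $C$. We claim that, over the draw of $J$,
$$\mathbb E\sum_{\pm}\mathbf 1[C\in\operatorname{span}U^\pm]\,(u^\pm)^\alpha\le u^\alpha. \tag{3}$$
Let $h_C=\min_{x\in C}A_{xz}$. By (1), $\operatorname{top}(U^+)$ lies in the cluster $\{x:A_{xz}\ge\theta-2r\}$. Hence $C\in\operatorname{span}U^+$ implies $h_C\ge\theta-2r$. If $C\in\operatorname{span}U^-$, then $C$ contains an object of $U^-\setminus\{z\}$, so $h_C\le\theta+2r$.

Suppose $s=1$; the other case is symmetric. Then $u^+\le u/2$, and $u^-\le u-1$. Let $i$ index the possible threshold nearest to $h_C$. Thresholds are $5r$ apart, so $C\in\operatorname{span}U^+$ requires $J\le i$, and $C\in\operatorname{span}U^-$ requires $J\ge i$. The left side of (3), divided by $u^\alpha$, is therefore at most
$$q^{M-i+1}+(1-1/u)^\alpha\,\mathbb P(J\ge i).$$
For $i\ge2$ we have $\mathbb P(J\ge i)=1-q^{M-i+1}$. For $i=1$ the expression is at most $\alpha/n+1-\alpha/u$. Both cases give (3).

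Put $\operatorname{loss}(U)=j/(8u)$ for a dividing call and $\operatorname{loss}(U)=1$ for a terminal call. Then
$$\mathbb E\sum_{\text{calls }U:\ C\in\operatorname{span}U}\operatorname{loss}(U)\le e(1+\ln n). \tag{4}$$
To see this, we show by induction on $u$ that a call and its descendants contribute at most $\Phi(u)=u^\alpha(1+\ln u)$ in expectation, given any history. A terminal call contributes at most $1\le\Phi(u)$. For a dividing call, condition on everything before the draw of $J$. By (2), $\ln u^\pm\le\ln u-\operatorname{loss}(U)$. By (3), the expected contribution is at most
$$\operatorname{loss}(U)+u^\alpha\big(1+\ln u-\operatorname{loss}(U)\big)\le\Phi(u).$$
Since $n^\alpha=e$, this proves (4).

*Total cost.* A dividing call makes $O(cjL^5)$ measurements, which by Lemma 2(a) is
$$O(L^6)\,\operatorname{loss}(U)\,w(\operatorname{span}U).$$
A flat call satisfies the same bound, even if we include the measurements that LINK makes on its pairs. Indeed, those number $O(L|U|^2/\psi(\varepsilon))=O(Lc|U|)$. Summing over calls and using (4) and Lemma 1(a) gives $O(L^7H)$.

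By (4), each cluster $C$ is the top of $O(L)$ two-object calls in expectation. By Lemmas 3 and 1(b), their edges take $O(L^2H)$ measurements in all. If the safeguard is triggered, LINK costs at most a constant times what has already been spent. This proves R2.

The remaining work is sorting and $O(L)$ rounds of Kruskal's algorithm with common-ancestor queries. Each edge has been charged $\Omega(L)$ above, so R3 follows. ∎

### 3.2. A Matching Lower Bound

In all lower bounds the noise is $N(0,\sigma^2)$ and $\delta\le1/4$. Let $T_{\mathcal A}(B)$ be the expected number of measurements that an algorithm $\mathcal A$ makes on a uniformly random relabeling of $B$.

**Theorem 2.** *For every hierarchical $A$ and every $(\varepsilon,\delta)$-correct algorithm $\mathcal A$:*

**L1** *Some principal submatrix $B$ of $A$ has $T_{\mathcal A}(B)=\Omega(H_\varepsilon(A)/\log n)$.*

**L2** *$T_{\mathcal A}(A)=\Omega(\psi(\varepsilon)H_\varepsilon(A)/\log n)$.*

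The algorithm may be designed with full knowledge of $A$ and may use unlimited computation. When $\sigma/\varepsilon=O(1)$, L2 matches Theorem 1 on the full dataset.

The difficulty is that an algorithm that knows where two objects might be can often tell them apart at once. The following lemma exploits the fact that it does not know which two objects we have chosen.

**Lemma 4.** *Let $B$ be hierarchical on at least three objects, let $X$ be a set of $N\ge2$ of them, and let $\beta\ge\psi(\varepsilon)$. Suppose there are reals $\tau$ and $\tau_z$, with $\tau_z=\tau$ for $z\in X$, such that:*

**F1** *$\sum_{x\in X\setminus\{z\}}\psi(B_{xz}-\tau_z)\le\beta$ for every object $z$.*

**F2** *$\psi(b_{xy}-\tau)\le\beta$ for distinct $x,y\in X$, where $b_{xy}=\max_{z\notin\{x,y\}}B_{yz}$.*

*Let $\deg(x)$ count the measurements involving $x$ that $\mathcal A$ makes on a random relabeling of $B$. Then $\sum_{x\in X}\mathbb E\deg(x)=\Omega(N^2/\beta)$, provided $T_{\mathcal A}(B)$ is finite.*

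**Proof.** Let $\pi$ be the random map from labels to objects. Independently of $\pi$ and of the run, draw a uniform ordered pair of distinct objects $x,y\in X$. Let $i,j$ be their labels. Consider three other inputs, all hierarchical.

- *Swap:* labels $i$ and $j$ exchange objects.
- *Tie:* label $i$ receives a copy of the row of $y$, and entry $(i,j)$ becomes $b_{xy}$. Here $\{i,j\}$ is not a cluster.
- *Twin:* the same, but entry $(i,j)$ becomes $b_{xy}+\varepsilon$. Here $\{i,j\}$ is a cluster of gap $\varepsilon$.

Give each measurement two weights. In the table, $k\notin\{i,j\}$ and $z=\pi(k)$. All other pairs have both weights zero.

| Pair | True weight | False weight |
|---|---|---|
| $\{i,k\}$ | $\psi(B_{xz}-\tau_z)$ | $\psi(B_{yz}-\tau_z)$ |
| $\{j,k\}$ | $\psi(B_{yz}-\tau_z)$ | $\psi(B_{xz}-\tau_z)$ |
| $\{i,j\}$ | $\beta$ | $\beta$ |

If one of the three inputs shifts the mean of a pair by $d$, then $\psi(d)$ is at most five times the sum of its weights. This follows from subadditivity of $\sqrt\psi$. For $\{i,j\}$ we use $\psi(d)\le3\big(\psi(B_{xy}-\tau)+\psi(b_{xy}-\tau)+\psi(\varepsilon)\big)\le9\beta$.

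Put $\eta=1/1500$ and $D=\lfloor\eta N/(128\beta)\rfloor$. Stop the run when it halts, or when it requests a measurement that would do one of the following:

- bring the number of measurements touching $i$ or $j$ above $D$;
- bring the total true weight or the total false weight above $\eta$.

That request is recorded but not answered. The answered measurements have $\sum\psi(d)\le10\eta<1$, so each has $\psi(d)=d^2/\sigma^2$. For fixed $(\pi,i,j)$, the chain rule bounds the KL divergence of the stopped transcript, from the actual input to any of the three others, by $5\eta$. By Pinsker's inequality the total variation distance is at most $1/24$.

Let $E_F$ and $E_T$ be the events that the run stops within the limit $D$ with false weight, respectively true weight, above $\eta$.

Given $\pi$, $x$ and the entire unstopped run, $y$ is uniform in $X\setminus\{x\}$. By F1, each of the first $D$ measurements touching $i$ has expected false weight at most $2\beta/(N-1)\le4\beta/N$. The same argument applies to $j$. Markov's inequality gives
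$$\mathbb P(E_F)\le\frac{8D\beta}{\eta N}\le\frac1{16}.$$

Swapping preserves the distribution of $(\pi,i,j)$ and the stopping rule, and it exchanges true and false weights. Hence $\mathbb P(E_T)\le\mathbb P(E_F)+1/24$.

Comparison with Tie shows that the stopped run halts with $\{i,j\}$ in its output with probability at most $\delta+1/24$. Comparison with Twin gives the same bound for halting without $\{i,j\}$.

These four probabilities sum to at most $3/4$. So with probability at least $1/4$, more than $D$ measurements touch $i$ or $j$. Thus $\mathbb E[\deg(x)+\deg(y)]\ge(D+1)/4=\Omega(N/\beta)$. Averaging over $x$ and $y$ proves the lemma. ∎

**Proof of Theorem 2.** *Choosing the subset.* Take a family attaining $H$. In each non-singleton cluster call one largest child *heavy* and the others *light*. The *light depth* of a cluster is the number of light steps on its path from the root, and is at most $\log_2n$. Keep the sets whose tops have one fixed light depth, chosen so that their total cost is $\Omega(H/\log n)$.

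The tops of the kept sets form chains along heavy paths, and different chains are disjoint. Consider a chain $\operatorname{top}(U_1)\supsetneq\operatorname{top}(U_2)\supsetneq\cdots$. Put $Z_i=\operatorname{top}(U_{i+1})$, with $Z_i=\emptyset$ for the last set. Since spans are disjoint, $|U_i\cap Z_i|\le1$. Working up the chain, replace the point of $U_i\cap Z_i$, if there is one, by a point of $U_{i+1}$. This changes neither the similarities within $U_i$ nor its top.

Let $V'$ be the union of the resulting sets over all chains, and let $B$ be the restriction of $A$ to $V'$. By construction, $V'\cap\operatorname{top}(U_i)\subseteq U_i\cup Z_i$.

Let $x_i$ be the point of $U_i\cap Z_i$ if it exists. Otherwise let it be a point of $U_i$ most similar to $Z_i$, or any point if $Z_i$ is empty. For $x\in U_i\setminus\{x_i\}$ and $z\in Z_i$ we have $A_{xz}\le A_{xx_i}$. Objects outside $\operatorname{top}(U_i)$ are less similar to $x$ than any point of $U_i$. Therefore
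$$\max_{z\in V'\setminus\{x\}}A_{xz}=\max_{z\in U_i\setminus\{x\}}A_{xz}\qquad\text{for }x\in U_i\setminus\{x_i\}. \tag{5}$$
The sets $U_i\setminus\{x_i\}\subseteq\operatorname{top}(U_i)\setminus Z_i$ are pairwise disjoint.

*Checking F1 and F2.* Fix $U=U_i$ and write $\kappa=\kappa(U)$. For two random pairs $e,e'\subseteq U$ with exactly one common point, $\mathbb E\psi(A_e-A_{e'})=2\kappa/3$. For two random disjoint pairs, passing through a random pair that meets both bounds this mean by $8\kappa/3$. So for some value $\tau=A_{e'}$, the average of $\psi(A_e-\tau)$ over all pairs $e\subseteq U$ is at most $3\kappa$. Define
$$g(x)=\sum_{y\in U\setminus\{x\}}\psi(A_{xy}-\tau),\qquad X=\{x\in U\setminus\{x_i\}:g(x)\le30\kappa|U|\}.$$
Markov's inequality gives $|X|\ge\lceil0.9|U|\rceil-1\ge\max(2,|U|/2)$. Take $\beta=60\kappa|U|+\psi(\varepsilon)$.

For $z\in X$, F1 is immediate. For $z\notin X$, let $x^*\in X$ be most similar to $z$, and put $\tau_z=\min(\tau,A_{x^*z})$. Every other $y\in X$ has $A_{yz}=\min(A_{yx^*},A_{x^*z})$, and so $|A_{yz}-\tau_z|\le|A_{yx^*}-\tau|$. These terms of F1 sum to at most $g(x^*)$. The remaining term is $\psi((A_{x^*z}-\tau)_+)$, which is at most $g(x^*)$ by (5). This gives F1.

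By (5) and $|U|\ge3$, the value $b_{xy}$ lies between two of the values $A_{yv}$ with $v\in U\setminus\{y\}$. Hence $\psi(b_{xy}-\tau)\le g(y)$, which gives F2.

We may assume that $T_{\mathcal A}(B)$ is finite. Lemma 4 yields $\sum_{x\in X}\mathbb E\deg(x)=\Omega(\operatorname{cost}(U))$. The sets $X$ are disjoint, so summing proves L1.

For L2, use the same sets $X$ in the full matrix. The two terms that relied on (5) are at most $1$, so $\beta=60\kappa|U|+1$ works. This loses at most a factor $\psi(\varepsilon)$. ∎

One might hope for an algorithm that is nearly optimal on the full dataset at every noise level. None exists, so a qualification such as the one in L1 is necessary. The proof is in the appendix.

**Proposition 3.** *For infinitely many $n$, with $\varepsilon=\sigma/n$ and $\delta=1/4$, the following holds. For every correct $\mathcal A$ there are a hierarchical $A$ on $n$ objects and a correct $\mathcal A'$ with $T_{\mathcal A}(A)\ge\tilde\Omega(\sqrt n)\,T_{\mathcal A'}(A)$.*

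### 3.3. Unbalanced Hierarchies with Unknown $k$

For a cluster $C$ with children $C_1,C_2,\dots$, put
$$\lambda(C)=\sum_{i<j}\min(|C_i|,|C_j|),\qquad\Lambda=\sum_C\lambda(C).$$

**Corollary 4.** *If all gaps are at least $\varepsilon$, then $\Omega(\Lambda/\log^2n)\le H\le64\Lambda/\psi(\varepsilon)$. In particular, when $\sigma/\varepsilon=O(1)$, exact recovery of a randomly relabeled hierarchy takes $\tilde\Theta(\Lambda)$ measurements.*

If no split has more than $k$ parts, then $\Lambda\le kn\log_2n$, since each object lies in at most $\log_2 n$ light children. Thus imbalance and ignorance of $k$ cost only logarithmic factors.

**Proof.** Given $U$, let $C$ be the smallest cluster containing more than half of $U$. Then $C\in\operatorname{span}U$. Put $a_i=|C_i\cap U|\le|U|/2$ and $N=\sum a_i>|U|/2$. Counting triples with exactly two points in some $C_i$ gives
$$\kappa(U)+\frac{\psi(\varepsilon)}{|U|}\ge\frac{\psi(\varepsilon)\sum a_i^2}{|U|^2}.$$
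By Cauchy–Schwarz,
$$N^4\le\sum_{i,j}\min(a_i,a_j)\cdot\sum_{i,j}a_ia_j\max(a_i,a_j)\le\big(N+2\lambda(C)\big)\cdot2N\sum a_i^2.$$
Hence $\operatorname{cost}(U)\le16(|U|+2\lambda(C))/\psi(\varepsilon)$. Counting the branchings of the hierarchy restricted to $U$ shows $|U|-1\le\lambda(\operatorname{span}U)$. So $\operatorname{cost}(U)\le64\lambda(\operatorname{span}U)/\psi(\varepsilon)$, which gives the upper bound.

For the lower bound, the pairs involving a heavy child contribute at most $n\log_2n$ to $\Lambda$. For $a=1,2,4,\dots$, let $t=t(C,a)$ count the light children of $C$ of size at least $a$. The other pairs contribute at most $\sum_{C,a}at(t-1)$.

When $t\ge2$ and $at\ge3$, take $a$ objects from each of these $t$ children. The resulting set has contrast at most $3/t$, and so has cost at least $at^2/4$. For fixed $a$ and fixed light depth of $C$, these sets have disjoint spans. The terms with $at\le2$ total $O(n)$. Thus $\Lambda=O(H\log^2n+n\log n)$, and Lemma 1(b) completes the bound. The last claim follows from R2 and L2. ∎

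### 3.4. Active Matrix Completion

**Corollary 5.** *All off-diagonal entries of a hierarchical matrix can be estimated to within $\varepsilon$, with probability $1-\delta$, from $O\big((H+n/\psi(\varepsilon))L^7\big)$ expected measurements. Every algorithm with this guarantee has $T_{\mathcal A}(B)=\Omega\big((H+n/\psi(\varepsilon))/\log n\big)$ for some principal submatrix $B$.*

**Proof.** Replace LINK by estimating every edge of $G$ to within $\varepsilon$ and returning the single-linkage matrix. With exact edge values this matrix equals $A$, by the path condition, so the error is at most $\varepsilon$. Flat calls are charged as before. By (4) there are $O(nL)$ two-object calls in expectation, each costing $O(L/\psi(\varepsilon))$.

Conversely, the sets with estimated gap above $2\varepsilon$ form a $(5\varepsilon,\delta)$-correct output. Since $H_{5\varepsilon}\ge H_\varepsilon/25$, L1 gives the first term.

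For the second term, fix $x$ and truncate its row and column at $\max_{z\ne x}A_{xz}-3\varepsilon$. The result is hierarchical, and its largest deviation from $A$ is exactly $3\varepsilon$. The algorithm must distinguish it from $A$, so $\mathbb E\deg(x)=\Omega(\max(1,\sigma^2/\varepsilon^2))$. Sum over $x$. ∎

## 4. An Example with Many Weak Splits

Take $k$ groups of $n/k$ objects. Each group is a binary hierarchy whose gaps, including its own, are at least $\sigma$. Groups $i<j$ have similarity $i\varepsilon$, where $\varepsilon\le\sigma$. We claim that
$$H=O\big(n(\sigma/\varepsilon)^{2/3}+k\sigma^2/\varepsilon^2\big).$$

Given $U$, let $f$ be the probability that two distinct random points of $U$ share a group, and put $f'=f+1/|U|$. Then $\kappa(U)\ge f$. By Cauchy–Schwarz, the group indices of two random points differ by less than $d$ with probability at most $3df'$, for any $d\ge1$. Taking $d=1/(18f')$ gives $\kappa(U)=\Omega(\psi(\varepsilon/f'))$. If this $d$ is below $1$, the same conclusion follows from $\kappa(U)\ge\psi(\varepsilon)$.

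If $f\ge1/|U|$, the two bounds give $\kappa(U)=\Omega((\varepsilon/\sigma)^{2/3})$. Otherwise $\operatorname{cost}(U)=O(|U|+\sigma^2/\varepsilon^2)$ and $U$ meets several groups. A family with disjoint spans has fewer than $k$ sets that meet several groups, and it satisfies $\sum(|U|-1)\le n-1$. The claim follows.

For $k=\sqrt n$ and $\varepsilon=\sigma n^{-3/8}$, ACTIVEPIVOT therefore recovers the exact tree from $\tilde O(n^{5/4})$ measurements. Resolving the smallest gap for every object takes about $n\sigma^2/\varepsilon^2=n^{7/4}$. Comparing every object with every group takes about $nk=n^{3/2}$.

## 5. Discussion

One quantity describes the measurement cost of every block-constant hierarchy under fresh noise, and an algorithm attains it with little computational overhead. Theorem 1 also applies to additive tree metrics $d$, such as phylogenies without a molecular clock. For a fixed leaf $\rho$, the matrix $(d(\rho,x)+d(\rho,y)-d(x,y))/2$ is hierarchical, and three distance measurements simulate one similarity measurement.

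Three questions remain. How far can the polylogarithmic factor be reduced? What replaces $H$ when similarities vary within blocks? And what is the instance complexity when repeated measurements return the same value? In that model a two-object cluster with gap below $\sigma$ cannot be certified, so the goal must depend on cluster sizes as well as gaps.

## Appendix

**Proof of Lemma 1.** (a) Process children before parents. Let $w(C)$ be the least nonnegative value that makes $w(\operatorname{span}U)\ge\operatorname{cost}(U)$ for all $U$ with top $C$. If $w(C)>0$, equality holds for some such set $U_C$.

Now process parents before children. Select $U_C$ whenever $w(C)>0$ and $C$ is not in the span of an earlier selection. The selected spans are disjoint: if the span of $U_C$ met that of an earlier $U_{C'}$, then $C\subsetneq C'$ and $|C\cap U_{C'}|\ge2$, so $C$ would have been skipped. The selected spans cover every cluster of positive weight. The total weight therefore equals the total selected cost, which is at most $H$.

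(b) If $C$ has $k_C\ge3$ children, one object from each gives a set with span $\{C\}$ and contrast zero. So $w(C)\ge k_C^2/\psi(\varepsilon)$. This pays for the values of $p$ at $C$ and at its at most $k_C+1$ neighbors.

For any remaining $C$, the number $\gamma(C)$ is the difference in level between $C$ and a neighbor $C'$ with two children. Some triple has span $\{C,C'\}$ and margin $\gamma(C)$. Hence $p(C)\le w(C)+w(C')$, and each weight is used at most four times. Finally, $n-1=\sum_C(k_C-1)=O(H)$, using $p(C)\ge1$ when $k_C=2$. ∎

**Proof of Lemma 2.** One sample at price $c$ takes $O(Lu/j)\cdot O(Lcj/u)=O(cL^2)$ measurements. There are $O(L^2)$ samples per price, and prices double. This gives the count.

For (b), fewer than $\ell$ draws lie among the top $\lceil j/8\rceil-1$ objects. So at least $\lceil j/8\rceil$ objects have similarity at least $b-\Delta/8\ge\mu+\Delta/4$. The other side is symmetric.

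For (a), we first show that a good pivot causes a return. Sort the similarities to $z$ as $h_1\le\dots\le h_u$, and put $R(j)=h_{u+1-j}-h_j$. A pair $i<i'$ has $h_{i'}-h_i\le R(j)$ for $j=\min(i,u+1-i')\le u/2$. Each $j$ arises from at most $2(u-1)$ pairs. Since $R$ is nonincreasing,
$$\kappa_z(U)\le\frac4u\sum_{j\le u/2}\psi(R(j))\le4L\max_{j\in\{1,2,4,\dots\},\ j\le u/2}\frac ju\,\psi(R(j)).$$
If $z$ is good, some power of two $j\le u/2$ therefore has $\psi(R(j))\ge u/(cj)$. This implies $j\ge u/c$ and $R(j)\ge\Delta$. Without a mishap, the sample at this $j$ has $b-a\ge R(j)-\Delta/4\ge3\Delta/4$.

If the last price is $4$, then (a) follows from $\operatorname{cost}(U)\ge3|U|/4$. Otherwise price $c/2$ failed, so the set $U'=\{z\in U:\kappa_z(U)<8L/c\}$ has at least $\lceil0.9|U|\rceil\ge3$ points. For $z\in U'$, at least half of the pairs in $U\setminus\{z\}$ lie in $U'$, so $\kappa_z(U')\le16L/c$.

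The average of $\kappa_z(U')$ over $z\in U'$ is $2\kappa(U')/3$, so $\kappa(U')=O(L/c)$. Also $c/2<|U|/\psi(\varepsilon)$, so $\psi(\varepsilon)/|U'|=O(1/c)$. Therefore
$$w(\operatorname{span}U)\ge\operatorname{cost}(U')=\Omega(c|U|/L).\qquad∎$$

**Proof of Lemma 3.** We show by induction on the rounds that edges are frozen in whole groups, each consisting of the edges with a given true cluster as top. Let $A^*$ be obtained from $A$ by moving the level of each such cluster to its frozen value. We also show that $A^*$ has the same clusters as $A$, with gaps at least $3/4$ of those in $A$.

Assume this at the start of a round. The path promised for $x,y$ stays inside $\operatorname{top}(\{x,y\})$, so single linkage on $G$ with values $A^*$ returns $A^*$. The current edge values are within $\Delta$ of $A^*$. Hence $\hat A$ is within $\Delta$ of $A^*$, and their gaps differ by at most $2\Delta$.

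If step 4 selects $C$, then $C$ and its two parts have gap above $8\Delta$ in $A^*$. They are therefore a true cluster and its two children. Freezing moves the level of $C$ by at most $\Delta$, which is less than an eighth of each affected gap. A gap is a difference of two levels, and each level moves at most once. So at least $3/4$ of every gap remains, which completes the induction.

In the last round, every output set has positive gap in $A^*$ and is a true cluster. A cluster of gap at least $\varepsilon$ has estimated gap at least $3\varepsilon/4-2\Delta>2\Delta$, and is output.

Finally, the edges with top $C$ are frozen once $\Delta<\gamma(C)/16$, and all measurement ends once $\Delta\le\varepsilon/8$. Summing a geometric series gives $O(Lp(C))$ measurements per edge. ∎

**Proof of Proposition 3.** Let $n=2k^2$ with $k\ge4$ a power of two. Let $B$ have $k$ groups of $k$ objects, with similarity $0$ between groups. Each group is a complete binary tree with levels $\varepsilon,2\varepsilon,\dots,\varepsilon\log_2k$. The set of all its objects has contrast at most $(3/k)\psi(\varepsilon\log_2k)$, and so has cost $\tilde\Omega(k^3\sigma^2/\varepsilon^2)=\tilde\Omega(n^{7/2})$.

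For a relabeling $\pi$ of $B$, form $A^\pi$ by replacing the object with label $i$ by two copies of mutual similarity $10i\sigma$.

Any input on $k^2$ objects with entries below $10\sigma$ can be clustered by performing this replacement, relabeling at random, and simulating $\mathcal A$. This class contains all the inputs used in Lemma 4 for $B$. Apply the proof of Theorem 2 to the single set of all objects of $B$. It gives $T_{\mathcal A}(A^\pi)=\tilde\Omega(n^{7/2})$ on average over $\pi$. Fix $\pi$ attaining this bound, and put $A=A^\pi$.

The algorithm $\mathcal A'$ first estimates all entries to within $\sigma$. On a relabeling of $A$, this identifies every pair of copies and its index $i$. It thus yields a correct guess $\tilde A$ of the entire input.

To check the guess, choose a representative of each cluster of $\tilde A$. For every two siblings, estimate the similarity of their representatives to within $\varepsilon/10$. There are $\binom k2+O(n)=O(n)$ such pairs. If every estimate is within $\varepsilon/10$ of $\tilde A$, output the clusters of $\tilde A$. If the check fails, or the first step suggests no relabeling of $A$, run ACTIVEPIVOT. Set the confidence levels so that the total failure probability is at most $n^{-10}$.

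On relabelings of $A$, the expected cost is $\tilde O(n^2+n\sigma^2/\varepsilon^2)=\tilde O(n^3)$.

It remains to check correctness on an arbitrary hierarchical input that passes with accurate estimates. We claim that all its entries are within $\varepsilon/5$ of $\tilde A$, and argue upward through the tree of $\tilde A$. All gaps of $\tilde A$ are at least $\varepsilon$. So, by induction, the similarities inside two siblings exceed the similarity of their representatives. The hierarchical inequality then forces every entry between the siblings to equal that of the representatives, which proves the claim. Gaps in the input and in $\tilde A$ differ by at most $2\varepsilon/5$, so the output is correct. ∎

## References

Afshani, P., Barbay, J., and Chan, T. M. Instance-optimal geometric algorithms. *Journal of the ACM*, 2017.

Arunachaleswaran, E. R., De, A., and Kannan, S. Reconstructing ultrametric trees from noisy experiments. arXiv:2206.07672, 2022.

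Balakrishnan, S., Xu, M., Krishnamurthy, A., and Singh, A. Noise thresholds for spectral clustering. *NIPS*, 2011.

Brodal, G. S., Fagerberg, R., Pedersen, C. N. S., and Östlin, A. The complexity of constructing evolutionary trees using experiments. *ICALP*, 2001.

Dasgupta, S. Coarse sample complexity bounds for active learning. *NIPS*, 2005.

Devroye, L., Lugosi, G., and Zwiernik, P. Learning latent tree models with small query complexity. arXiv:2408.15624, 2024.

Dick, T., Kulesza, A., Sun, Z., and Suresh, A. T. Subset-based instance optimality in private estimation. *ICML*, 2023.

Emamjomeh-Zadeh, E. and Kempe, D. Adaptive hierarchical clustering using ordinal queries. *SODA*, 2018.

Eriksson, B., Dasarathy, G., Singh, A., and Nowak, R. Active clustering: Robust and efficient hierarchical clustering using adaptively selected similarities. *AISTATS*, 2011.

Frank, A. Some polynomial algorithms for certain graphs and hypergraphs. *Fifth British Combinatorial Conference*, 1975.

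Gower, J. C. and Ross, G. J. S. Minimum spanning trees and single linkage cluster analysis. *Applied Statistics*, 1969.

Krishnamurthy, A., Balakrishnan, S., Xu, M., and Singh, A. Efficient active algorithms for hierarchical clustering. *ICML*, 2012.

Linial, N. and Saks, M. Low diameter graph decompositions. *Combinatorica*, 1993.

Mazumdar, A. and Saha, B. Clustering with noisy queries. *NIPS*, 2017.

Simchowitz, M., Jamieson, K., and Recht, B. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

Teo, R. S. Y., Karthik, P. N., Vinayak, R. K., and Tan, V. Y. F. Almost asymptotically optimal active clustering through pairwise observations. arXiv:2602.05690, 2026.
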